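# Black-box complexity of local minimization: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis proved that a deterministic algorithm using function and gradient values needs $\Omega(\sqrt{M/\epsilon})$ evaluations, in the worst case, to find an $\epsilon$-approximate local minimum of a function on the unit square whose gradient has Lipschitz constant $M$. We give a short, self-contained proof with the explicit bound $\lfloor\sqrt{M/\epsilon}/150\rfloor$. The hard functions are given by one formula, and the adversary follows one rule.

We also shorten the proof of his companion theorem, that $4n(M/\epsilon)^2$ evaluations suffice on the $n$-dimensional unit cube when $M\ge\epsilon$.

## 1 The model

How many values of a smooth function and its gradient must an algorithm see before it can name an approximate local minimum? Vavasis [1990] posed this question and proved two main results. The first is an upper bound polynomial in the dimension. The second, which takes most of the work, is a lower bound in the plane. Hollender and Zampetakis [2023], improving on Bubeck and Mikulincer [2020], showed that this lower bound is tight up to a constant factor.

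Our main purpose is to simplify the proof of the lower bound. The rest of this section gives the definitions. Section 2 treats the upper bound and Section 3 the lower bound; neither uses anything beyond elementary calculus. Section 4 compares the arguments with earlier ones and says which ideas are borrowed.

Let $I=[0,1]$. An algorithm is given $M,\epsilon>0$ and a subroutine for an unknown function $f:I^n\to\mathbb R$. One *evaluation*, at a test point $\mathbf x\in I^n$, returns both $f(\mathbf x)$ and $\nabla f(\mathbf x)$. Each test point, the decision to stop, and the output may depend in any deterministic way on the earlier answers. The output need not be a test point.

It is convenient to state the definitions on a cube $[0,K]^n$ of any size. We call $f$ *$M$-smooth* if it is continuously differentiable and
$$\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|_\infty\le M\|\mathbf x-\mathbf y\|_\infty$$
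throughout the cube.

**Definition.** *A point $\mathbf x$ of the cube is an **$\epsilon$-approximate local minimum** of $f$ if $f(\mathbf x)\le f(\mathbf y)+\epsilon\|\mathbf y-\mathbf x\|_1$ for all points $\mathbf y$ of the cube sufficiently close to $\mathbf x$.*

Varying one coordinate at a time, we see that such a point satisfies the approximate Karush-Kuhn-Tucker conditions: for every $i$,
$$\frac{\partial f}{\partial x_i}(\mathbf x)\le\epsilon\ \text{ if } x_i>0,\qquad \frac{\partial f}{\partial x_i}(\mathbf x)\ge-\epsilon\ \text{ if } x_i<K. \tag{1}$$
Conversely, suppose the inequalities in (1) are all strict. Then they hold with some $\epsilon'<\epsilon$ in place of $\epsilon$, so
$$f(\mathbf y)-f(\mathbf x)\ge-\epsilon'\|\mathbf y-\mathbf x\|_1-o(\|\mathbf y-\mathbf x\|_1)$$
for $\mathbf y$ in the cube. Hence $\mathbf x$ is an $\epsilon$-approximate local minimum.

## 2 An upper bound on the cube

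Let $f:I^n\to\mathbb R$ be $M$-smooth, and suppose that $r=M/\epsilon\ge1$. (Vavasis takes $r$ to be a positive integer.) We use his grid walk, but start it at a vertex chosen with one evaluation.

Evaluate the gradient at the center $\mathbf p$ of the cube. Put $v_i=0$ if $\partial f/\partial x_i(\mathbf p)\ge0$, and $v_i=1$ otherwise. Then $\nabla f(\mathbf p)^T(\mathbf v-\mathbf x)\le0$ for every $\mathbf x\in I^n$. By the mean value theorem, for some $\mathbf q$ between $\mathbf v$ and $\mathbf x$,
$$f(\mathbf v)-f(\mathbf x)=\nabla f(\mathbf q)^T(\mathbf v-\mathbf x)\le(\nabla f(\mathbf q)-\nabla f(\mathbf p))^T(\mathbf v-\mathbf x)\le \frac{Mn}{2}. \tag{2}$$

Now let $m=\lceil r\rceil$, and walk from $\mathbf v$ on the grid of spacing $1/m$, evaluating the gradient at each point visited. If (1) holds strictly, with $K=1$, we stop. Otherwise some feasible coordinate direction has derivative at most $-\epsilon$, and we move to the next grid point in that direction. This lowers $f$ by at least
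$$\int_0^{1/m}(\epsilon-Mt)\,dt\ge\frac{\epsilon}{2m}.$$
By (2) there are at most $nrm$ moves. Counting $\mathbf p$ and $\mathbf v$, there are at most $nrm+2\le4nr^2$ evaluations. We have proved the following.

**Theorem 1.** *If $f:I^n\to\mathbb R$ is $M$-smooth and $M\ge\epsilon$, the algorithm above finds an $\epsilon$-approximate local minimum in at most $n(M/\epsilon)\lceil M/\epsilon\rceil+2\le4n(M/\epsilon)^2$ evaluations.*

If $M<\epsilon$, one evaluation is enough. In that case $\|\nabla f(\mathbf v)-\nabla f(\mathbf p)\|_\infty<\epsilon$, so $\mathbf v$ itself satisfies (1) strictly.

## 3 A lower bound on the square

Fix an integer $N\ge1$ and put $K=4N$. We work on the square $Q=[0,K]^2$ with tolerance $1/2$, and rescale at the end. Like Vavasis, we cut a narrow riverbed into a sloping plane. Our riverbed runs from the origin all the way to the right edge of $Q$, and the algorithm must find its mouth.

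The function
$$\tau(x)=x-\frac{\sin2\pi x}{2\pi}$$
is increasing and fixes every integer. Its derivative $1-\cos2\pi x$ vanishes at every integer. For $k=0,1,\dots,2N$, define the *track* $h_k$ and its *band* $B_k$ by
$$h_k(x)=\min\{k,\ \tau(x)-k\},\qquad B_k=\{(x,y)\in Q:\ |y-h_k(x)|<1/2\}.$$
Thus track $k$ climbs until $x=2k$ and is level afterward. The tracks have two useful properties.

(a) *Tracks $k$ and $l$ meet at $x=k+l$.* Indeed, both have height $\min\{k,l\}$ there.

(b) *No point lies in more than two bands.* Indeed, if $(x,y)\in B_k$, then the integer $k$ is at distance less than $1/2$ from $y$ or from $\tau(x)-y$.

A *riverbed* is a continuous function $s:[0,K]\to\mathbb R$ with $s(0)=0$ that agrees with some track on each interval between consecutive integers. On each such interval, $s'$ is either identically $0$ or equal to $1-\cos2\pi x$. Both vanish at the endpoints, so $s$ is automatically $C^1$, and
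$$0\le s'\le2,\qquad 0\le s\le2N,\qquad s'\text{ has Lipschitz constant }2\pi. \tag{3}$$

The cross-section of the riverbed is the $C^1$ function
$$c(w)=\begin{cases}-\cos2\pi w&\text{if }|w|\le1/2,\\ 1&\text{if }|w|\ge1/2.\end{cases}$$
The objective function belonging to a riverbed $s$ is
$$f(x,y)=(1+x+y)\,c(y-s(x)). \tag{4}$$
Write $u=1+x+y$, $w=y-s(x)$ and $g=u\,c'(w)$. The partial derivatives of $f$ are
$$f_x=c(w)-s'(x)\,g,\qquad f_y=c(w)+g. \tag{5}$$
In particular,
$$f=1+x+y\quad\text{and}\quad\nabla f=(1,1)\qquad\text{wherever }|w|\ge1/2. \tag{6}$$

**Lemma 1.** *If $(x,y)$ is a $1/2$-approximate local minimum of $f$ on $Q$, then $x=K$ and $|y-s(K)|<1/2$.*

**Proof.** We use (1) with $\epsilon=1/2$. If $|w|\ge1/2$, then (6) and (1) force $(x,y)$ to be the origin. But $w=0$ at the origin. Hence $|w|<1/2$, and so $y<2N+1/2<K$.

Suppose that $x<K$ as well. Then (1) gives $f_x\ge-1/2$ and $f_y\ge-1/2$. This excludes $w=0$, where $f_y=-1$. Since $g$ has the sign of $w$ and $s'\ge0$, equations (5) and (1) give the following.

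- If $w>0$, then $y>0$, so $-1/2\le f_x\le c(w)\le f_y\le1/2$.
- If $w<0$, then $s(x)>0$ and hence $x>0$, so $-1/2\le f_y\le c(w)\le f_x\le1/2$.

Either way, $|c(w)|\le1/2$ and $|c'(w)|\le|g|=|f_y-c(w)|\le1$. This contradicts the identity $c(w)^2+(c'(w)/2\pi)^2=1$. ∎

**Lemma 2.** *The function $f$ is $2600N$-smooth on $Q$.*

**Proof.** All Lipschitz constants refer to the $\infty$-norm. We use (3) and the rule $\operatorname{Lip}(ab)\le\sup|a|\operatorname{Lip}(b)+\sup|b|\operatorname{Lip}(a)$. We have
$$1\le u\le9N,\quad \operatorname{Lip}(u)\le2,\quad \operatorname{Lip}(w)\le3,\quad |c'|\le2\pi,\quad \operatorname{Lip}(c')\le4\pi^2.$$
Therefore $\operatorname{Lip}(c(w))\le6\pi$, $|g|\le18\pi N$ and $\operatorname{Lip}(g)\le4\pi+108\pi^2N$. By (5), each partial derivative has Lipschitz constant at most
$$6\pi+2(4\pi+108\pi^2N)+2\pi\cdot18\pi N=14\pi+252\pi^2N\le2600N.\qquad∎$$

We now describe the adversary. It receives points $\mathbf z_1,\mathbf z_2,\dots$ of $Q$, at most $N$ in all. Its rule is to *divert the river into the first track whose band contains none of the points received*.

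Start with $k_0=a_0=0$ and the riverbed $s_0=h_0=0$. On receiving $\mathbf z_t$, let $k_t$ be the least $k$ such that $B_k$ contains none of $\mathbf z_1,\dots,\mathbf z_t$. By (b), this index exists and $k_t\le2t\le2N$. Clearly $k_t\ge k_{t-1}$. Put
$$a_t=k_{t-1}+k_t,\qquad s_t=\begin{cases}s_{t-1}&\text{on }[0,a_t],\\ h_{k_t}&\text{on }[a_t,K].\end{cases} \tag{7}$$
Since $a_{t-1}\le a_t\le K$, the old riverbed $s_{t-1}$ equals $h_{k_{t-1}}$ on $[a_t,K]$. By (a), the two pieces in (7) agree at the integer $a_t$, so $s_t$ is again a riverbed. Let $f^{(t)}$ be its function (4). The adversary answers with the value and gradient of $f^{(t)}$ at $\mathbf z_t$.

**Lemma 3.** *The function $f^{(t)}$ agrees with each of the first $t$ answers, and $\mathbf z_t$ is not a $1/2$-approximate local minimum of $f^{(t)}$.*

**Proof.** For the first claim it suffices, by induction, to show that $f^{(t)}$ and $f^{(t-1)}$ have the same value and gradient at each point $\mathbf z_i=(x,y)$ with $i<t$.

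If $x\le a_t$, then $s_t$ and $s_{t-1}$ have the same value and derivative at $x$ (at $x=a_t$ both derivatives are zero), and we apply (4) and (5). If $x>a_t$, the two riverbeds follow tracks $k_t$ and $k_{t-1}$ at $x$. By the choice of these indices, $\mathbf z_i$ lies in neither band, so (6) applies to both functions.

For the second claim, note that $s_t(K)=h_{k_t}(K)$. By Lemma 1, every $1/2$-approximate local minimum of $f^{(t)}$ lies in $B_{k_t}$, which does not contain $\mathbf z_t$. ∎

Suppose that a deterministic algorithm stops after fewer than $N$ evaluations on every function (4). Run it against the adversary. By Lemma 3, the answers at each stage are those of such a function, so the algorithm stops after $T-1$ evaluations for some $T\le N$. Hand its output to the adversary as one more point $\mathbf z_T$. By Lemma 3 again, the algorithm run on the fixed function $f^{(T)}$ receives the same answers and outputs $\mathbf z_T$, and this output is wrong.

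It remains to rescale. Given $M$ and $\epsilon$, take $N=\lfloor\sqrt{M/\epsilon}/150\rfloor$; if this is zero there is nothing to prove. To each function (4) associate
$$F(\mathbf z)=\frac{2\epsilon}{K}f(K\mathbf z),\qquad \mathbf z\in I^2.$$
An evaluation of $F$ at $\mathbf z$ is equivalent to an evaluation of $f$ at $K\mathbf z$. Moreover, $\mathbf z$ is an $\epsilon$-approximate local minimum of $F$ exactly when $K\mathbf z$ is a $1/2$-approximate local minimum of $f$. By Lemma 2, $\nabla F$ has Lipschitz constant at most
$$2\epsilon K\cdot2600N=20800\,\epsilon N^2\le(150N)^2\epsilon\le M.$$
This proves the main theorem.

**Theorem 2.** *Let $M,\epsilon>0$, and let $A$ be a deterministic algorithm that, using function and gradient evaluations, returns an $\epsilon$-approximate local minimum of every $M$-smooth function on $I^2$. Then on some such function $A$ makes at least*
$$\left\lfloor\frac1{150}\sqrt{\frac M\epsilon}\right\rfloor$$
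*evaluations. In particular, its worst-case cost is $\Omega(\sqrt{M/\epsilon})$.*

The choice of norms affects only the constant. If both definitions in Section 1 use the 2-norm, then (1) is still necessary and the Lipschitz bound grows by a factor of at most $\sqrt2$. The theorem then holds with $200$ in place of $150$.

## 4 These proofs compared to earlier ones

The closest work is Vavasis [1990] itself. From it we take the riverbed and the device of composing a cross-section with $y-s(x)$. The idea of keeping an untested track in reserve, and turning onto the first available track when it is hit, is due to Hirsch, Papadimitriou and Vavasis [1989]. Treating the output as an extra test point is standard. Three changes make Section 3 shorter than the original.

First, there is no sink. The original riverbed ends inside the square, where a depth function with four polynomial pieces closes it off. Ours flows out to the boundary, so there is nothing to close off.

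Second, (4) is a pure product and the riverbed is monotone. As a result, $c(w)$ always lies between the two partial derivatives, and Lemma 1 treats the interior, edges and corners together. The original estimates the gradient in three zones across the riverbed, with thresholds depending on the grid size. It then needs another lemma for the boundary, with a separate calculation at the source.

Third, the tracks are fixed in advance and are tangent at the points where the adversary switches between them. This removes the rotated grid of subsquares and the separate formulas for the source, straight stretches and turns. Each track contains both a climbing part and a level part. The original adversary's three cases and two alternating directions therefore become the single rule (7).

The later planar lower bounds known to us aim at other conclusions and use more machinery. Bubeck and Mikulincer [2020] combine Vavasis's construction with unpredictable walks to treat randomized algorithms, losing logarithmic factors. Sun and Bao [2026] build a function along an adaptively extended grid path to treat second-order oracles. Kalavasis, Patsilinakos, Skoulakis and Zampetakis [2026] use tracks, tiles and a sink gadget for min-max problems. Fearnley, Goldberg, Hollender and Savani [2020], and Hollender and Zampetakis [2023], interpolate grid gadgets bicubically to obtain completeness results. In dimensions seven and higher, Zhou, Liu and Suzuki [2026] use a recursively built random channel whose gradient can be small only near its exit, a property analogous to Lemma 1. We do not reprove any of these results.

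For Theorem 1 the gain is more modest. The walk is Vavasis's, and the vertex $\mathbf v$ comes from the linear minimization step of Frank and Wolfe [1956]. Inequality (2) replaces the original's successive restrictions to faces and its case analysis of path integrals. In the Euclidean setting, one projected gradient step bounds the initial gap in a similar way; see, for example, Section 2.2 of Ou, Paudice and Wang [2026].

## 5 Conclusions

The planar lower bound rests on a family of curves in which any two meet tangentially and no point is close to three. Formula (4) turns a route along these curves into a function whose approximate local minima all lie at the end of the route.

The adversary relies on the algorithm being deterministic, and the tracks are planar. Is there an equally short proof of the randomized bound of Bubeck and Mikulincer? Can a fixed family of tracks simplify the higher-dimensional bounds of Ou, Paudice and Wang?
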